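# A short proof that decision-based model selection is reward-consistent

Claude

*Autonomous unpublished manuscript*

*Keywords:* Model selection; Data-driven optimization; Consistency

**Abstract.** Decision-based model selection (DBMS) scores the decisions of finitely many models under a resampled parameter estimate and adopts the decision with the highest score. Den Boer and Sierag (2021) showed that the reward lost relative to the best available model vanishes in probability. We prove this in a few lines, under the same hypotheses and without any error estimate. The score and the true reward of each model have the same limit, so eventually only models with the largest limit are selected.

## 1. Introduction

### 1.1. Motivation

A decision maker who lets data choose between models needs some assurance that the choice becomes harmless as the data set grows. For DBMS, this assurance is the reward-consistency theorem of den Boer and Sierag (2021, Proposition 5). It is their main theoretical result; their other four propositions concern a single Gaussian example.

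The apparent obstacle to a proof is that the selected model depends discontinuously on the scores, and need not converge when several models are equally good in the limit. The usual response is to bound the loss by estimation errors. We show that this step can be omitted.

### 1.2. Literature

*Decision-based model selection.* The original proof, which is the only one we know in print, bounds the probability of a loss above $\epsilon$ by a sum over models. Iyengar, Lam, and Wang (2023) and Neria (2026) also study selection by quality of decisions, using other criteria.

*Statistical learning theory.* An empirical optimizer loses at most twice the largest estimation error. This inequality goes back to Vapnik and Chervonenkis; see Devroye, Györfi, and Lugosi (1996, Lemma 8.2). Neria (2026) gives such a bound for a selector related to DBMS. It yields the shortest other proof that we can assemble from known results, and we compare with it in Section 3.3.

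*Optimization over finite sets.* We use the classical observation that a strict inequality between limits eventually holds between the terms. It underlies the finite case of the maximum theorem (Berge, 1963), the consistency of discrete sample average approximation (Kleywegt, Shapiro, & Homem-de-Mello, 2002), and the consistency of estimators on finite parameter sets (Choirat & Seri, 2012). These are the closest precedents for our argument. Here the finite set consists of the models, while their decisions and rewards move with the data.

### 1.3. Contributions

We prove both assertions of the consistency theorem from one limit, allowing ties between models and random limiting decisions. The only cited tool is the subsequence criterion for convergence in probability. The ingredients are standard, and the contribution is to show that they suffice. As a supplement, we obtain the four propositions on the Gaussian example from one short calculation.

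### 1.4. Organization of the paper

Section 2 fixes notation. Section 3 contains the proof and compares it with the alternatives. Section 4, which is not needed for the proof, treats the Gaussian example, and Section 5 concludes. The appendix gives two counterexamples that settle how the hypotheses must be read.

## 2. Decision-based model selection

### 2.1. Mathematical framework

Decisions lie in a metric space $(\mathcal X,d)$, and parameters in a set $\Theta^{(0)}$ equipped with a norm $\|\cdot\|$. Decision $x$ has expected reward $r(x,\theta)\in\mathbb R$ under parameter $\theta$. The true parameter is $\theta^*$.

Given $n$ observations, models $M^{(0)},\dots,M^{(K)}$ propose random decisions $x^{(0)}(n),\dots,x^{(K)}(n)$. The decision maker also fits $M^{(0)}$, simulates a new data set from the fit, and re-estimates the parameter from it. The result is denoted by $\theta_r(n)\in\Theta^{(0)}$. As usual, all random quantities live on one probability space, and the distances and rewards below are taken to be measurable.

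### 2.2. The selection criterion

We call $r(x^{(k)}(n),\theta_r(n))$ the *score* of model $k$, and $r(x^{(k)}(n),\theta^*)$ its *reward*. DBMS selects the smallest index $\hat k(n)$ with maximal score. The selected reward and the best available reward are

$$
r^{(\mathrm{DBMS})}(n):=r\big(x^{(\hat k(n))}(n),\theta^*\big),
\qquad
r^*(n):=\max_{0\le k\le K} r\big(x^{(k)}(n),\theta^*\big).
$$

## 3. Discussion and analysis

### 3.1. Intuition behind the proof

If two models have different limiting rewards, their scores eventually rank them correctly. If they have the same limiting reward, the choice between them does not affect the limit.

This is a statement about sequences of numbers. It carries over to random variables by the following criterion (Durrett, 2019, Theorem 2.3.2).

> **(S)** Real random variables $U_n$ converge in probability to $U$ if and only if every subsequence has a further subsequence that converges to $U$ almost surely.

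### 3.2. Consistency

**Proposition 1** (den Boer & Sierag, 2021, Proposition 5). *Assume that*

- *(a) $\|\theta_r(n)-\theta^*\|\xrightarrow{P}0$;*
- *(b) $r$ is continuous on $\mathcal X\times\Theta^{(0)}$;*
- *(c) each $x^{(k)}(n)$ converges in probability to a possibly random limit $x^{(k)}(\infty)$.*

*Then*

$$
|r^{(\mathrm{DBMS})}(n)-r^*(n)|\xrightarrow{P}0. \tag{1}
$$

*If, moreover, one of the limits $x^{(k)}(\infty)$ is a maximizer $x^*$ of $r(\cdot,\theta^*)$ over $\mathcal X$, then*

$$
r^{(\mathrm{DBMS})}(n)\xrightarrow{P}r(x^*,\theta^*). \tag{2}
$$

**Proof.** Put $\rho_k:=r(x^{(k)}(\infty),\theta^*)$ and $\rho:=\max_k\rho_k$. We show that $r^*(n)$ and $r^{(\mathrm{DBMS})}(n)$ both tend to $\rho$ in probability. This gives (1), and also (2), where $\rho=r(x^*,\theta^*)$.

By (S), it suffices to prove almost sure convergence along any subsequence on which

$$
\|\theta_r(n)-\theta^*\|+\sum_{k=0}^K d\big(x^{(k)}(n),x^{(k)}(\infty)\big)\to0
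$$

almost surely. Fix such a subsequence and an outcome at which this convergence holds.

By (b), the score and the reward of model $k$ both tend to $\rho_k$. Hence $r^*(n)\to\rho$, and every model with $\rho_k<\rho$ is eventually outscored by a model with $\rho_l=\rho$. From some point on, DBMS therefore selects only among the finitely many models whose rewards tend to $\rho$. Thus $r^{(\mathrm{DBMS})}(n)\to\rho$. □

### 3.3. Alternatives to this proof

The original proof introduces the random index of a best model and splits the event of a loss above $\epsilon$ according to the selected model. It adds and subtracts rewards inside each event, and controls the estimation error first at a fixed index and then at the random one. It then passes to the limit in the resulting probabilities and derives (2) separately.

The learning-theory route is shorter. One writes the loss as a difference of scores plus two estimation errors, which gives

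$$
0\le r^*(n)-r^{(\mathrm{DBMS})}(n)\le
2\max_k\big|r(x^{(k)}(n),\theta_r(n))-r(x^{(k)}(n),\theta^*)\big|. \tag{3}
$$

The continuous mapping theorem, commonly proved through (S), shows that the score and the reward of each model have the same limit. So the right-hand side vanishes, which gives (1). Identifying the limit of $r^*(n)$ then gives (2).

Both routes thus use the common limits and, in addition, an estimate of the loss. Our proof reads the conclusion off the limits alone. The saving is substantial relative to the original proof and more modest relative to (3), which remains the appropriate tool when a convergence rate is wanted.

### 3.4. Further remarks

The proof does not use the tie-breaking rule or the way $\theta_r(n)$ is constructed. If the convergence in (a) and (c) is almost sure, then (S) is unnecessary and both conclusions hold almost surely.

The proof also describes which models are selected. Along the subsequences considered, the indicator of $\{\rho_{\hat k(n)}<\rho\}$ is almost surely zero from some point on. By (S),

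$$
\mathbb P\big(\rho_{\hat k(n)}=\rho\big)\to1 .
$$

## 4. Illustration: the Gaussian example

*Setting.* In the example of den Boer and Sierag (2021, Section 3.1.2), $r(x,\theta)=-(x-\theta)^2$, there are two models, and $x^{(1)}$ is a constant. For some $v>0$ and independent standard normal $Z$ and $W$,

$$
x^{(0)}=\theta^*+\sqrt v\,Z,\qquad \theta_r=x^{(0)}+\sqrt v\,W .
$$

Put $\Delta_1:=(x^{(1)}-\theta^*)^2$ and $c:=\sqrt{\Delta_1/v}$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Proposition 2.**

*(i) Model $M^{(1)}$ has a higher reward than $M^{(0)}$ with probability $2\Phi(-c)$, and the expected gain from using it is $\Delta=v-\Delta_1$.*

*(ii) The expected squared distance from the DBMS decision to $\theta^*$ is*

$$
v\,\mathbb E\big[Z^2\,\Phi(|Z+c|/2)\big]+\Delta_1\,\mathbb E\big[1-\Phi(|Z+c|/2)\big].
$$

*(iii) DBMS selects $M^{(1)}$ with probability*

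$$
q=\frac1\pi\int_0^2\exp\Big(-\frac{\Delta_1(1+t^2)}{10v}\Big)\frac{\mathrm dt}{1+t^2}. \tag{4}
$$

**Proof.** By symmetry, assume $x^{(1)}=\theta^*-c\sqrt v$. The two rewards are $-vZ^2$ and $-vc^2$, which gives (i).

DBMS selects $M^{(1)}$ exactly when $(c+Z+W)^2<W^2$, that is, when $c+Z$ lies strictly between $0$ and $-2W$. Given $Z\ne-c$, this has probability $1-\Phi(|Z+c|/2)$, which gives (ii).

Conditioning on $W$ instead, and pairing the values $\pm w$, we find

$$
q=\int_0^\infty\big[\Phi(c+2w)-\Phi(c-2w)\big]\varphi(w)\,\mathrm dw .
$$

Write $c=\sqrt5\,h$, so that $\varphi(c\pm2w)\varphi(w)=\varphi(h)\varphi(\sqrt5\,w\pm2h)$. Since $\varphi$ is bounded, we may differentiate under the integral sign:

$$
\frac{\mathrm dq}{\mathrm dh}
=-\varphi(h)\int_{-2h}^{2h}\varphi(u)\,\mathrm du
=-\frac h\pi\int_0^2e^{-h^2(1+t^2)/2}\,\mathrm dt .
$$

Because $\Delta_1/(10v)=h^2/2$, the right-hand side of (4) has the same derivative. Both sides vanish as $h\to\infty$ by dominated convergence, which proves (iii). □

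*Outcomes.* Parts (i) and (ii) yield Propositions 1 and 4 of den Boer and Sierag (2021), essentially by their arguments. The integral over $w$ also appears in their discussion after Proposition 3, where they determine the sign of its derivative. Formula (4) evaluates it as $2T(h,2)$, where $T$ is the function of Owen (1956).

Their Propositions 2 and 3 now follow by inspection, with $v=\Delta+\Delta_1$. If $\Delta_1>0$, then (4) is differentiable and increasing in $v$, with limit $0$ as $v\downarrow0$ and limit $\arctan(2)/\pi$ as $v\to\infty$. If $\Delta_1=0$, it equals $\arctan(2)/\pi$ for every $v$. The latter is the tied case of Section 3.1: as $v\downarrow 0$, both models continue to be selected, and both rewards tend to the optimum.

## 5. Concluding remarks

DBMS is reward-consistent because there are finitely many models and the score of each has the same limit as its reward. The proof therefore applies to any score-maximizing selector with these two properties. Resampling plays no part in it, so any advantage of resampling must be established by a finer analysis, such as the finite-sample calculation in Section 4.

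## Appendix A. On the hypotheses

The original statement asks that $r$ be "continuous in both variables". We read this as joint continuity, and we keep (c) in force for all models in (2). The original proof does the same. The following examples show that the theorem is false under the weaker readings.

In both, $K=1$, $\Theta^{(0)}=[0,1]$ and $\theta^*=0$. The observation at decision $x$ is a realized reward with distribution $N(r(x,\theta),1)$. The estimator of $M^{(0)}$ returns $1/n$ on every data set of size $n$. Hence $\theta_r(n)=1/n$, and (a) holds.

*Separate continuity is not enough.* Let $\mathcal X=[0,1]$, $r(0,0)=0$, and otherwise

$$
r(x,\theta)=\max\Big\{x,\ \frac{4x\theta}{x^2+\theta^2}\Big\}.
$$

This function is continuous in each variable separately and is at most $2$. Take $x^{(0)}(n)=1/n$ and $x^{(1)}(n)=1=x^*$. Model $0$ has score $2$ and is always selected. Thus $r^{(\mathrm{DBMS})}(n)=1/n$, whereas $r^*(n)=r(x^*,\theta^*)=1$.

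*Convergence of one model to an optimal decision is not enough.* Let $\mathcal X=[0,\infty)$ and $r(x,\theta)=2x\theta-\min\{x,1\}$, which is jointly continuous. Take $x^{(0)}(n)=0=x^*$ and $x^{(1)}(n)=n$. The scores are $0$ and $1$, so $r^{(\mathrm{DBMS})}(n)=-1$, whereas $r^*(n)=r(x^*,\theta^*)=0$.

## References

Berge, C. (1963). *Topological spaces*. Edinburgh: Oliver & Boyd.

den Boer, A. V., & Sierag, D. D. (2021). Decision-based model selection. *European Journal of Operational Research, 290*(2), 671–686.

Choirat, C., & Seri, R. (2012). Estimation in discrete parameter models. *Statistical Science, 27*(2), 278–293.

Devroye, L., Györfi, L., & Lugosi, G. (1996). *A probabilistic theory of pattern recognition*. New York: Springer.

Durrett, R. (2019). *Probability: Theory and examples* (5th ed.). Cambridge: Cambridge University Press.

Iyengar, G., Lam, H., & Wang, T. (2023). Optimizer's information criterion: Dissecting and correcting bias in data-driven optimization. arXiv:2306.10081.

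Kleywegt, A. J., Shapiro, A., & Homem-de-Mello, T. (2002). The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization, 12*(2), 479–502.

Neria, G. (2026). When predictive loss misranks models: Model selection and the geometry of decision regret in contextual optimization. arXiv:2612.21366.

Owen, D. B. (1956). Tables for computing bivariate normal probabilities. *Annals of Mathematical Statistics, 27*(4), 1075–1090.
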